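\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\smeet}[1]{{\textstyle\bigwedge^{#1}}}
\newcommand{\zig}{\rightharpoonup}
\newcommand{\zag}{\leftharpoondown}
\newcommand{\Pos}{\mathsf{pos}}
\newcommand{\Neg}{\mathsf{neg}}
\newcommand{\Ex}{\mathsf{ex}}
\newcommand{\All}{\mathsf{all}}
\newcommand{\tp}{\mathrm{tp}}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Lifting and the first-order logic of rough concepts}
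\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rough Set Theory and Formal Concept Analysis can be unified by lifting conditions such as reflexivity and transitivity from Kripke frames to enriched formal contexts. The present paper determines the reach of this method, for two-valued contexts and every finite signature of normal modal operators. We define a syntactic class of \emph{polarized} sentences on Kripke frames. A first-order condition on enriched formal contexts depends only on the complex algebra if and only if it is equivalent to the lifting of a polarized sentence. It is definable by a class of infinitary modal sequents if and only if this sentence can be taken restricted positive. Hence every modal axiom which has a first-order correspondent on contexts, Sahlqvist or not, corresponds there to the lifting of one of its classical correspondents. Finally, each restricted positive sentence generates an explicit infinite set of finitary axioms, and the logics axiomatized by unions of such sets are exactly the logics of elementary classes of contexts.
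\end{abstract}
\tableofcontents

\section{Introduction}
\label{sec:intro}

Rough Set Theory \cite{Pawlak} describes data through an indiscernibility relation, and Formal Concept Analysis \cite{GW} through the lattice of concepts of a table of objects and features. Conradie et al.~\cite{RC} bring the two together by \emph{lifting}. Each Kripke frame, and so each approximation space, is turned into an enriched formal context with the same complex algebra. Conditions such as reflexivity and transitivity are rewritten along this embedding, and the rewritten conditions are then imposed on arbitrary contexts. This is how conceptual approximation spaces are defined.

In the cases examined in \cite{RC}, the lifted condition corresponds to the same modal axiom as the original one. The authors call this \emph{stability under lifting}. They ask whether it extends to wider classes of axioms, such as the Sahlqvist and inductive ones, and how it is related to modal definability (cf.~\cite[Section 8]{RC}). The first question started the programme of parametric correspondence theory. It has been answered for Sahlqvist modal reduction principles, which are sequents in one variable built from $\Box$ and $\Diamond$ alone, by writing their correspondents as inclusions between binary relational terms \cite{MRP,Shift}. That format cannot cover all Sahlqvist axioms once the negative modalities of \cite{RC} are allowed (cf.~Example \ref{ex:limits}).

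The present paper answers both questions by lifting first-order sentences. Our starting point is that a Kripke frame is determined by its complex algebra, whereas many different contexts present the same algebra. A condition on contexts is about concepts and their approximations only if it does not depend on the presentation. We call such conditions \emph{invariant}. On the syntactic side, call a sentence on Kripke frames \emph{polarized} if each variable is typed as an object or a feature, is introduced by one guarding atom, and otherwise occurs only with the sign opposite to that of its guard. Its \emph{lifting} is obtained by reading equality as non-incidence, and each accessibility relation as the complement of the corresponding relation of the context (cf.~Definitions \ref{def:typed} and \ref{def:polarized}). For every finite normal signature, we prove the following.

\begin{enumerate}
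\item A first-order condition on enriched formal contexts is invariant iff it is equivalent to the lifting of a polarized sentence (Theorem \ref{thm:invariance}). This also holds within any elementary class, such as that of conceptual approximation spaces, and within the class of finite contexts.
\item A first-order condition is preserved by coproducts, generated subframes and p-morphic images iff it is definable by a class of infinitary sequents, iff it is equivalent to the lifting of a \emph{restricted positive} polarized sentence (Theorem \ref{thm:definability}). So every axiom with a first-order correspondent on contexts is stable under lifting, in the sense just described (Corollary \ref{cor:stability}).
\item Each restricted positive sentence generates explicit sequents, its \emph{approximants}. A logic is determined by an elementary class of contexts iff it is axiomatized by the finitary approximants of a set of such sentences (Theorem \ref{thm:logics}).
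\end{enumerate}

These results build on several lines of work. Ern\'e \cite{Erne} found first-order conditions on contexts for particular distributive laws of concept lattices. Correspondents of inductive axioms are computed in \cite{ALBA}, and their shape is characterized in \cite{Inverse}. Modal definability on contexts is characterized by closure conditions in \cite{GT,GoldMorph}, and Goldblatt \cite{GoldUltra,GoldDef} proved that elementary classes of contexts determine canonical logics. The idea of capturing independence of presentation by a sign condition on quantifiers comes from topological model theory, where it captures independence of the base \cite{FZ}. Our preservation theorems are counterparts of those of Feferman \cite{Feferman} and van Benthem \cite{vB} for ordinary relational structures. Item 3 is a counterpart of theorems of Goldblatt \cite{Gold95} and Hodkinson \cite{Hodkinson} for Boolean modal logic, and the idea of approximants is taken from the latter. We use the simulations of Ding et al.~\cite{Ding}, who study formulas interpreted at points of models.

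The difficulty specific to contexts is that a homomorphism of concept lattices need not come from any map on objects or features. A back-and-forth construction between points must therefore produce a map between concepts. Lemma \ref{lem:link} provides this step.

\paragraph{Structure of the paper.} Section \ref{sec:prelim} fixes notation and recalls the facts we use. Section \ref{sec:polarized} introduces polarized sentences and shows that their liftings are invariant. Section \ref{sec:invariance} proves the converse, as one of a family of preservation theorems. Section \ref{sec:modal} applies these results to modal definability and to axiomatization. Section \ref{sec:conclusions} lists questions that remain open. Appendix \ref{sec:proofs} contains one deferred proof.

\section{Preliminaries}
\label{sec:prelim}

The material of this section is standard (cf.~\cite{RC,GT}). We use a notation which treats objects and features alike.

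\subsection{Enriched formal contexts and their complex algebras}

Let $(A,X,I)$ be a formal context, with $A$ and $X$ disjoint and possibly empty. Its \emph{points} are its objects, of sort $\sA$, and its features, of sort $\sX$. For points $p,q$ and a concept $c$, we write
\begin{itemize}
\item $p\approx q$ if $p$ and $q$ have opposite sorts and are \emph{not} incident;
\item $p\Vdash c$ if $p$ is an object in the extension of $c$ or a feature in its intension;
\item $\mathbf{p}$ for the concept generated by $p$.
\end{itemize}
We let $\smeet{\sA}$ denote meet and $\smeet{\sX}$ denote join. For concepts $c,d$, a set $D$ of concepts and a point $p$ of sort $s$,
\begin{align}
c\not\leq d &\quad\text{iff}\quad a\approx x \text{ for some object } a\Vdash c \text{ and feature } x\Vdash d, \label{eq:order}\\
p\Vdash \smeet{s}D &\quad\text{iff}\quad p\Vdash d\text{ for all } d\in D. \label{eq:meet}
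\end{align}

Throughout the paper we fix a \emph{finite} set of connectives. Each connective $o$ has an arity $n\geq 0$ and a \emph{type} $(s_0,\dots,s_n)$, which is a sequence of sorts. The connectives $\Box,\Diamond,\rhd,\lhd$ of \cite{RC} have types $(\sA,\sX)$, $(\sX,\sA)$, $(\sA,\sA)$, $(\sX,\sX)$.

\begin{definition}
An \emph{enriched formal context}, or \emph{context} for short, is a structure $\F=(A,X,I,(R_o)_o)$ in which each $R_o$ is an \emph{$I$-compatible} relation of the type of $o$. That is, fixing all its coordinates but one yields a Galois-stable set. We write $r_o$ for the complement of $R_o$ among the tuples of that type. The \emph{complex algebra} $\F^+$ is the concept lattice with the operations determined, for $p$ of sort $s_0$, by
\begin{equation}\label{eq:op}
p\nVdash o(c_1,\dots,c_n)\quad\text{iff}\quad r_o(p,q_1,\dots,q_n)\text{ for some } q_1\Vdash c_1,\dots,q_n\Vdash c_n.
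\end{equation}
\end{definition}

We always include two \emph{trivial} connectives, of types $(\sA,\sX)$ and $(\sX,\sA)$, whose relations are $I$ and $I^{-1}$. For these, $r_o$ is $\approx$ and the operation is the identity.

A Galois-stable set containing $p$ contains every $q\Vdash\mathbf{p}$ of the same sort. Applying this to one coordinate at a time gives, for tuples of the type of $o$,
\begin{equation}\label{eq:compat}
\text{if } R_o(p_0,\dots,p_n)\text{ and } q_i\Vdash\mathbf{p}_i\text{ for all } i,\text{ then } R_o(q_0,\dots,q_n).
\end{equation}
In particular, $R_o(p_0,\dots,p_n)$ implies $p_0\Vdash o(\mathbf{p}_1,\dots,\mathbf{p}_n)$.

\subsection{Modal algebras and their logics}

A \emph{modal algebra} is a bounded lattice with an operation for each connective, the trivial ones being the identity. In coordinate $i$, the operation $o$ must turn $\smeet{s}$ of a finite family, for $s$ opposite to $s_i$, into $\smeet{s_0}$. The algebra is \emph{complete} if its lattice is complete and this holds for arbitrary families. Complex algebras are complete modal algebras. \emph{Complete} subalgebras and homomorphisms respect the connectives and all meets and joins, including empty ones. We use three constructions.

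\begin{itemize}
\item The \emph{full context} $\A_\bullet$ of a complete modal algebra $\A$ has a copy of $\A$ for each sort. Here $R_o(c_0,\bar c)$ means $c_0\leq o(\bar c)$ if $s_0=\sA$, and $o(\bar c)\leq c_0$ if $s_0=\sX$. We have $(\A_\bullet)^+\cong\A$.
\item The \emph{filter-ideal context} $\A_+$ of a modal algebra $\A$ has all filters as objects and all ideals as features, improper ones included. Here $R_o(P_0,\dots,P_n)$ means that $o(\bar c)\in P_0$ for some $c_1\in P_1,\dots,c_n\in P_n$. The algebra $\A$ embeds in $(\A_+)^+$, its canonical extension.
\item The \emph{coproduct} of a family of contexts is formed by taking disjoint unions of the sorts and of the relations $r_o$. Its complex algebra is the product of their complex algebras. The empty family is allowed.
\end{itemize}

Modal formulas are built from propositional variables by $\top,\bot,\wedge,\vee$ and the connectives. \emph{Infinitary} formulas also allow meets and joins of arbitrary sets of formulas, in arbitrarily many variables. A sequent $t\vdash t'$ is \emph{valid} on $\F$ if $t\leq t'$ holds in $\F^+$ under all valuations. The \emph{logic of} a class of contexts is the set of finitary sequents valid on all its members. By algebraic completeness, the logic \emph{axiomatized by} a set $\Phi$ of finitary sequents consists of the finitary sequents valid in every modal algebra which validates $\Phi$.

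\subsection{First-order tools}

A \emph{first-order condition} is a sentence of the two-sorted language with $I$, the $R_o$ and equality. A class of contexts is \emph{elementary} if it is defined by a set of first-order conditions. Compatibility is itself first-order, and is always among our assumptions.

We regard a context, or a pair of contexts, as a one-sorted structure with a unary predicate for each sort and one spare element. Empty sorts then cause no difficulty. A structure is \emph{recursively saturated} if it realizes every finitely satisfiable recursive set of formulas in finitely many free variables and parameters. Every structure in a finite language is elementarily equivalent to a recursively saturated structure which is at most countable \cite[Section 2.4]{CK}.

\section{Polarized sentences and their liftings}
\label{sec:polarized}

In this section we extend lifting from relations to sentences, and show that it produces invariant conditions.

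\subsection{Lifting and typing sentences}

A \emph{Kripke frame} $\X=(S,(r_o)_o)$ has a relation $r_o\subseteq S^{n+1}$ for each $n$-ary connective, with equality for the trivial ones. Its lifting $\F_\X$ has a copy of $S$ for each sort, and $R_o$ is the complement of $r_o$. Thus $\approx$ is equality between the two copies. A sequent is valid on $\X$ if it is valid on $\F_\X$. For $\Box,\Diamond,\rhd,\lhd$ this is the usual notion (cf.~\cite[Proposition 3.7]{RC}).

\begin{definition}\label{def:typed}
A \emph{typed formula} is a first-order formula in the language of Kripke frames in which each variable has a sort and each atom $r_o(\bar w)$ respects the type of $o$. Equality occurs only between variables of opposite sorts, and is written $\approx$. The \emph{lifting} $\phi^\sharp$ of $\phi$ is the formula about contexts obtained by replacing each $r_o$ by $\neg R_o$, and in particular $\approx$ by non-incidence.
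\end{definition}

By construction, $\X\models\alpha$ iff $\F_\X\models\alpha^\sharp$ for every typed sentence $\alpha$. From now on we write $\F\models\phi$ for $\F\models\phi^\sharp$. We use $a,b,e$ as object variables and $x,y,z$ as feature variables.

\begin{definition}
A first-order condition is \emph{invariant} on a class $\mathsf{K}$ of contexts if it has the same truth value in any $\F,\GG\in\mathsf{K}$ with $\F^+\cong\GG^+$. If no class is mentioned, $\mathsf{K}$ consists of all contexts.
\end{definition}

\begin{example}
Typing alone does not give invariance. The sentence
\[\forall a\forall x\forall b\forall y\,(r_\Box(a,x)\wedge x\approx b\wedge r_\Box(b,y)\to r_\Box(a,y))\]
expresses transitivity on Kripke frames, so it holds in $\F_\X$ for $\X=(\{1,2\},=)$. In the full context of $\F_\X^+$, both $r_\Box(a,x)$ and $a\approx x$ mean $a\not\subseteq x$. There the sentence fails for $a=y=\{1\}$, $x=\{2\}$ and $b=\{1,2\}$.
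\end{example}

An occurrence of a variable is \emph{positive} or \emph{negative} according as it lies under an even or an odd number of negations, with $\phi\to\psi$ read as $\neg\phi\vee\psi$.

\begin{definition}\label{def:polarized}
The \emph{polarized formulas} are generated from $\top$, $\bot$ and the typed atoms by $\neg,\wedge,\vee$ and the following rule. Let $\bar w$ be distinct variables, each occurring exactly once in a typed atom $\rho$, and let $\phi$ be polarized.
\begin{enumerate}
\item If all free occurrences of $\bar w$ in $\phi$ are negative, then $\exists\bar w(\rho\wedge\phi)$ is polarized.
\item If all free occurrences of $\bar w$ in $\phi$ are positive, then $\forall\bar w(\rho\to\phi)$ is polarized.
\end{enumerate}
\end{definition}

\subsection{Examples}

\begin{example}
Write $r$ for $r_\Box$ and $R$ for $R_\Box$. The following polarized sentences express the familiar properties on Kripke frames. Their liftings are equivalent to the conditions of \cite{RC}, where $;$ denotes $I$-composition.
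\begin{center}
\small
\begin{tabular}{lll}
reflexive & $\forall a\forall x(a\approx x\to r(a,x))$ & $R\subseteq I$\\
sub-delta & $\forall a\forall x(r(a,x)\to a\approx x)$ & $I\subseteq R$\\
dense & $\forall a\forall x(r(a,x)\to\exists y(r(a,y)\wedge\forall b(y\approx b\to r(b,x))))$ & $R;R\subseteq R$\\
transitive & $\forall a\forall y(r(a,y)\to\exists b(y\approx b\wedge\forall x(r(b,x)\to r(a,x))))$ & $R\subseteq R;R$
\end{tabular}
\end{center}
The first three rows follow by contraposition. For the last, let $\blacklozenge$ be the left adjoint of $\Box$. The subformula beginning with $\forall x$ says that $\mathbf{b}\leq\Box\blacklozenge\mathbf{a}$, so the sentence says that $\mathbf{a}\leq\Box\Box\blacklozenge\mathbf{a}$ for all $a$. This is equivalent to the validity of $\Box p\vdash\Box\Box p$, and hence to $R\subseteq R;R$ by \cite[Proposition 4.3]{RC}.
\end{example}

The next example explains why lifting is defined on first-order sentences.

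\begin{example}\label{ex:limits}
Lifting cannot act on \emph{classes} of Kripke frames. On Kripke frames, $p\vdash\Box p$ entails $\Box\Box p\vdash\Box p$, so adding the second axiom does not change the class. On contexts it does: take the chain $0<1<2$ with $\Box k=\min(k+1,2)$.

Nor can lifting be confined to binary relational terms. The sequent
\[\Diamond p\ \vdash\ q\vee\Diamond\bigl(\Diamond p\wedge{\lhd}q\wedge\Diamond(\Diamond p\wedge{\lhd}q)\bigr)\]
is Sahlqvist in the sense of \cite{ALBA}, the leftmost occurrences of $p$ and $q$ being the critical ones. Interpret both $r_\Diamond$ and $r_\lhd$ as the edge relation of a simple graph, so that ${\lhd}q$ is $\Diamond\neg q$. By monotonicity it is enough to test, for each edge $(u,v)$, the valuation $p=\{v\}$, $q=S\setminus\{u\}$ at $u$. So the sequent is valid iff every edge lies in a $4$-clique. It thus distinguishes the complete graphs on three and on four vertices. However, each term of the calculus of binary relations denotes on these graphs one of $\varnothing$, $=$, $\neq$, $S\times S$, and the same one on both.
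\end{example}

\subsection{Lifted conditions are invariant}

\begin{proposition}\label{prop:sound}
The lifting of every polarized sentence is invariant.
\end{proposition}

\begin{proof}
Let $\GG=(\F^+)_\bullet$. As $\GG$ depends only on $\F^+$, it suffices to show that $\F\models\phi(\bar p)$ iff $\GG\models\phi(\bar{\mathbf{p}})$, for all polarized $\phi$ and points $\bar p$ of $\F$. By \eqref{eq:op},
\begin{equation}\label{eq:full}
\GG\models r_o(c_0,\dots,c_n)\quad\text{iff}\quad\F\models r_o(q_0,\dots,q_n)\text{ for some } q_0\Vdash c_0,\dots,q_n\Vdash c_n.
\end{equation}
We argue by induction on $\phi$. The atomic case follows from \eqref{eq:compat} and \eqref{eq:full}, and the Boolean cases are immediate. The universal case reduces to the existential one by negation.

Consider $\exists\bar w(\rho\wedge\phi)$. Witnesses in $\F$ give witnesses in $\GG$ by the induction hypothesis. Conversely, let $\GG\models\rho(\bar c,\bar{\mathbf{p}})\wedge\phi(\bar c,\bar{\mathbf{p}})$. Each $w_i$ occurs exactly once in $\rho$, so \eqref{eq:full} and \eqref{eq:compat} give points $q_i\Vdash c_i$ with $\F\models\rho(\bar q,\bar p)$. By \eqref{eq:full}, replacing $c_i$ by $\mathbf{q}_i$ cannot turn a false atom of $\GG$ into a true one. Since $\bar w$ occur only negatively in $\phi$, we get $\GG\models\phi(\bar{\mathbf{q}},\bar{\mathbf{p}})$. Hence $\F\models\phi(\bar q,\bar p)$.
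\end{proof}

\subsection{Reduced contexts}

A context is \emph{reduced} if $p\mapsto\mathbf{p}$ is injective on each sort, every object generates a completely join-irreducible concept, and every feature a completely meet-irreducible one. Every $\F_\X$ is reduced. Every finite context has the same complex algebra as a finite reduced one, obtained by restricting its full context to the irreducibles.

\begin{proposition}\label{prop:reduced}
From each first-order condition $\beta$ one can compute a polarized sentence whose lifting is equivalent to $\beta$ on all reduced contexts. In particular, every first-order sentence about Kripke frames is equivalent on Kripke frames to a polarized one.
\end{proposition}

\begin{proof}
Let $b\sqsubseteq a$ be the polarized formula $\forall y(b\approx y\to a\approx y)$, which says that $\mathbf{b}\leq\mathbf{a}$. In it, $b$ is negative and $a$ is positive. Write $\beta$ using $\neg,\wedge,\exists$, typed atoms and equality. Replace each $a=b$ by $a\sqsubseteq b\wedge b\sqsubseteq a$. Then, working from the inside out, replace each original quantification $\exists a\,\phi$ by
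\[\exists a\exists x\bigl(a\approx x\wedge\forall b\,(x\approx b\to(b\sqsubseteq a\to\phi'))\bigr).\]
Here $x$ and $b$ are fresh, and $\phi'$ results from $\phi$ by replacing the positive free occurrences of $a$ by $b$. Feature variables are treated dually.

The new formula is polarized. It implies $\exists a\,\phi$, by taking $b=a$. Conversely, let $a$ satisfy $\phi$ in a reduced context. The join of the concepts strictly below $\mathbf{a}$ is strictly below $\mathbf{a}$, so it has a feature $x$ with $a\approx x$. The only $b\sqsubseteq a$ with $x\approx b$ is then $a$ itself, and the new formula holds.

The last claim follows because $\X$ is uniformly first-order interpretable in $\F_\X$.
\end{proof}

\section{Invariant conditions as liftings}
\label{sec:invariance}

In this section we prove the converse of Proposition \ref{prop:sound}. The same argument characterizes the conditions preserved by complete subalgebras and by complete homomorphic images, so we give it in a modular form. Throughout, $\Lambda$ is a subset of the set of labels $\{\Pos,\Neg,\Ex,\All\}$.

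\subsection{Fragments, links and zigzags}

Divide the variables of each sort into two infinite recursive stocks: the \emph{existential} variables $u,u_i$ and the \emph{universal} variables $v,v_i$.

\begin{definition}
The \emph{$\Lambda$-formulas} are the typed formulas generated from $\top$ and $\bot$ by $\wedge$, $\vee$, the \emph{restricted quantifications}
\[\exists\bar u\,(r_o(v,\bar u)\wedge\phi)\qquad\text{and}\qquad\forall\bar v\,(r_o(u,\bar v)\to\phi),\]
where the quantified variables are distinct, and by those of the following clauses whose labels are in $\Lambda$:
\begin{center}
\begin{tabular}{llll}
$\Pos$: & $r_o(v_0,\dots,v_n)$ & \quad$\Ex$: & $\exists u_1\exists u_2(u_1\approx u_2\wedge\phi)$\\
$\Neg$: & $\neg r_o(u_0,\dots,u_n)$ & \quad$\All$: & $\forall v_1\forall v_2(v_1\approx v_2\to\phi)$.
\end{tabular}
\end{center}
\end{definition}

In a $\Lambda$-formula, free existential variables occur only negatively and free universal variables only positively. Hence every $\Lambda$-formula is polarized.

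\begin{definition}
A \emph{$\Lambda$-link} from $\F$ to $\GG$ is a complete subalgebra $C$ of $\F^+\times\GG^+$ satisfying those of the following conditions whose labels are in $\Lambda$:
\begin{itemize}
\item[$\Pos$:] $C$ projects onto $\GG^+$;
\item[$\Neg$:] $C$ projects onto $\F^+$;
\item[$\Ex$:] if $(c_1,d_1),(c_2,d_2)\in C$ and $d_1\leq d_2$, then $c_1\leq c_2$;
\item[$\All$:] if $(c_1,d_1),(c_2,d_2)\in C$ and $c_1\leq c_2$, then $d_1\leq d_2$.
\end{itemize}
\end{definition}

In what follows, unprimed points belong to $\F$ and primed points to $\GG$. Relations are applied to tuples coordinatewise.

\begin{definition}
A \emph{$\Lambda$-zigzag} from $\F$ to $\GG$ is a pair of sort-preserving relations $\zig$ and $\zag$ between the points of $\F$ and those of $\GG$ such that, for all connectives $o$,
\begin{itemize}
\item[Z1:] if $p\zag p'$ and $r_o(p,\bar q)$, then $r_o(p',\bar q')$ for some $\bar q'$ with $\bar q\zig\bar q'$;
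\item[Z2:] if $p\zig p'$ and $r_o(p',\bar q')$, then $r_o(p,\bar q)$ for some $\bar q$ with $\bar q\zag\bar q'$;
\end{itemize}
and those of the following conditions hold whose labels are in $\Lambda$:
\begin{itemize}
\item[$\Pos$:] if $\bar p\zag\bar p'$ and $r_o(\bar p)$, then $r_o(\bar p')$;
\item[$\Neg$:] if $\bar p\zig\bar p'$ and $r_o(\bar p')$, then $r_o(\bar p)$;
\item[$\Ex$:] if $a\approx x$, then $a'\approx x'$ for some $a',x'$ with $a\zig a'$ and $x\zig x'$;
\item[$\All$:] if $a'\approx x'$, then $a\approx x$ for some $a,x$ with $a\zag a'$ and $x\zag x'$.
\end{itemize}
A pair $(c,d)\in\F^+\times\GG^+$ \emph{respects} the zigzag if, for both sorts $s$,
\begin{itemize}
\item[$\mathrm{F}_s$:] whenever $p\zig p'$ have sort $s$ and $p\Vdash c$, also $p'\Vdash d$;
\item[$\mathrm{B}_s$:] whenever $p\zag p'$ have sort $s$ and $p'\Vdash d$, also $p\Vdash c$.
\end{itemize}
\end{definition}

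For the connectives $\Box$ and $\Diamond$, conditions Z1 and Z2 describe two simulations in the sense of \cite{Ding}, one in each direction, with the clauses for valuations omitted.

\begin{lemma}\label{lem:link}
If there is a $\Lambda$-link from $\F$ to $\GG$, then there is a $\Lambda$-zigzag. Conversely, the pairs which respect a $\Lambda$-zigzag form a $\Lambda$-link.
\end{lemma}

\begin{proof}
Exchanging $\F$ and $\GG$ exchanges $\zig$ with $\zag$, Z1 with Z2, $\Pos$ with $\Neg$, and $\Ex$ with $\All$. So we need only treat one condition of each pair.

Let $C$ be a $\Lambda$-link. For points of the same sort, put $p\zig p'$ if $p\Vdash c$ implies $p'\Vdash d$ for all $(c,d)\in C$. Put $p\zag p'$ if the converse implication holds for all $(c,d)\in C$. For a point $q$ of $\F$ of sort $s$, let
\[(c_q,d_q):=\smeet{s}\{(c,d)\in C\mid q\Vdash c\}\ \in C.\]
By \eqref{eq:meet}, $q\Vdash c_q$, and $q\zig q'$ for every $q'\Vdash d_q$ of sort $s$.

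For Z1, let $p\zag p'$ and $r_o(p,\bar q)$. By \eqref{eq:op}, $p\nVdash o(c_{q_1},\dots,c_{q_n})$. Since $C$ is a subalgebra, $p'\nVdash o(d_{q_1},\dots,d_{q_n})$, and \eqref{eq:op} gives the required $\bar q'$. For $\Ex$, if $a\approx x$ then $c_a\not\leq c_x$. So $d_a\not\leq d_x$, and \eqref{eq:order} gives the required $a'$ and $x'$. For $\Neg$, let $\bar p\zig\bar p'$ and $R_o(p_0,\dots,p_n)$. Choose $d_i$ with $(\mathbf{p}_i,d_i)\in C$ for $1\leq i\leq n$. By \eqref{eq:compat}, $p_0\Vdash o(\mathbf{p}_1,\dots,\mathbf{p}_n)$. Hence $p_0'\Vdash o(d_1,\dots,d_n)$ and $p_i'\Vdash d_i$, so $R_o(p_0',\dots,p_n')$.

Conversely, let $C$ be the set of pairs respecting a $\Lambda$-zigzag. Let $o$ have type $(s_0,\dots,s_n)$. We claim that
\begin{center}
if each $(c_i,d_i)$ satisfies $\mathrm{B}_{s_i}$, then $(o(\bar c),o(\bar d))$ satisfies $\mathrm{F}_{s_0}$.
\end{center}
Indeed, let $p\zig p'$ and $p'\nVdash o(\bar d)$. Then $r_o(p',\bar q')$ for some $q_i'\Vdash d_i$. By Z2, $r_o(p,\bar q)$ for some $\bar q\zag\bar q'$. So $q_i\Vdash c_i$, and $p\nVdash o(\bar c)$. By symmetry, the claim also holds with the letters $\mathrm{F}$ and $\mathrm{B}$ exchanged.

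It follows that $C$ is closed under the connectives. Applied to the trivial connectives, the two claims show that
\begin{equation}\label{eq:FB}
\mathrm{F}_\sA\Leftrightarrow\mathrm{B}_\sX\qquad\text{and}\qquad\mathrm{B}_\sA\Leftrightarrow\mathrm{F}_\sX.
\end{equation}
Thus $C$ is defined by $\mathrm{F}_\sA$ and $\mathrm{B}_\sA$, which are preserved by arbitrary meets, by \eqref{eq:meet}. It is also defined by $\mathrm{F}_\sX$ and $\mathrm{B}_\sX$, which are preserved by arbitrary joins. So $C$ is a complete subalgebra.

For $\Neg$, given $c\in\F^+$, let
\[d:=\bigvee\{\mathbf{a}'\mid a\zig a'\text{ for some object } a\Vdash c\}.\]
Then $(c,d)$ satisfies $\mathrm{F}_\sA$. Let $x\zig x'$ with $x\Vdash c$. For all $a,a'$ as in the display, $aIx$, and so $a'Ix'$ by the condition $\Neg$ on the zigzag. Hence $x'\Vdash d$. This proves $\mathrm{F}_\sX$, so $(c,d)\in C$ by \eqref{eq:FB}.

For $\Ex$, let $(c_1,d_1),(c_2,d_2)\in C$ and $c_1\not\leq c_2$. Choose $a\approx x$ with $a\Vdash c_1$ and $x\Vdash c_2$. The zigzag gives $a'\approx x'$ with $a'\Vdash d_1$ and $x'\Vdash d_2$, so $d_1\not\leq d_2$.
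\end{proof}

\subsection{Constructing zigzags}

A \emph{$\Lambda$-position} for $(\F,\GG)$ is a pair of assignments, one in $\F$ and one in $\GG$, to the same finite set of variables, such that every $\Lambda$-formula in these variables which is true in $\F$ is true in $\GG$. A zigzag \emph{extends} a position if the two values of each existential variable are related by $\zig$, and those of each universal variable by $\zag$.

\begin{lemma}\label{lem:saturation}
If the pair $(\F,\GG)$ is at most countable and recursively saturated, then every $\Lambda$-position is extended by a $\Lambda$-zigzag.
\end{lemma}

\begin{proof}
We first show that any single instance of Z1 can be met. Suppose that a position gives the values $p,p'$ to a universal variable $v$, and that $r_o(p,\bar q)$. Take fresh existential variables $\bar u$. Consider the following requirements on a tuple $\bar q'$ in $\GG$: that $r_o(p',\bar q')$, and, for each $\Lambda$-formula $\phi$ in $\bar u$ and the old variables, that
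\[\text{if }\F\models\phi(\bar q)\text{, then }\GG\models\phi(\bar q'),\]
the old variables keeping their values. These requirements form a recursive set of formulas about the pair, with finitely many parameters. Given finitely many of them, let $\chi$ be the conjunction of those $\phi$ involved which are true in $\F$. The $\Lambda$-formula $\exists\bar u(r_o(v,\bar u)\wedge\chi)$ is true in $\F$, and hence in $\GG$. So the set is finitely satisfiable. It is therefore realized by some $\bar q'$, and assigning $\bar q,\bar q'$ to $\bar u$ gives a larger position.

An instance of Z2 is met dually. Given $\bar q'$, let $\chi$ be the disjunction of those formulas involved which are false in $\GG$. Then $\forall\bar v(r_o(u,\bar v)\to\chi)$ is false in $\GG$, hence in $\F$, and this gives finite satisfiability. If $\Ex$ or $\All$ is in $\Lambda$, its instances are met in the same way, using the corresponding quantifier.

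There are only countably many possible instances, each given by a variable, a connective and a tuple of points, or by a pair of points. List them so that each appears infinitely often. Build an increasing sequence of positions by meeting each listed instance whenever it applies. Let $\zig$ and $\zag$ consist of the pairs of values given along this sequence to existential and to universal variables, respectively. Then Z1 and Z2 hold, and so do $\Ex$ and $\All$ when required. Any finitely many pairs occur in a single position. So $\Pos$ and $\Neg$ also hold when required, because the relevant literals are then $\Lambda$-formulas.
\end{proof}

\subsection{Preservation theorems}

\begin{theorem}\label{thm:preservation}
Let $\mathsf{K}$ be an elementary class of contexts in a finite signature. The following are equivalent for every first-order condition $\beta$:
\begin{enumerate}
\item if $\F,\GG\in\mathsf{K}$, $\F\models\beta$ and there is a $\Lambda$-link from $\F$ to $\GG$, then $\GG\models\beta$;
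\item $\beta$ is equivalent on $\mathsf{K}$ to the lifting of a $\Lambda$-sentence.
\end{enumerate}
\end{theorem}

\begin{proof}
$2\Rightarrow1$. By Lemma \ref{lem:link} there is a $\Lambda$-zigzag from $\F$ to $\GG$. Consider assignments related by $\zig$ at existential variables and by $\zag$ at universal ones. By induction, every $\Lambda$-formula true in $\F$ under the first is true in $\GG$ under the second. The restricted quantifiers are handled by Z1 and Z2, and each labelled clause by the condition with the same label.

$1\Rightarrow2$. Let $\Gamma$ be the set of $\Lambda$-sentences which follow from $\beta$ on $\mathsf{K}$. By compactness and closure under conjunction, it suffices to show that each $\GG\in\mathsf{K}$ satisfying $\Gamma$ satisfies $\beta$. No finite disjunction of $\Lambda$-sentences false in $\GG$ belongs to $\Gamma$. So, by compactness, some $\F\in\mathsf{K}$ satisfies $\beta$ and refutes every $\Lambda$-sentence false in $\GG$.

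Replace $(\F,\GG)$ by an elementarily equivalent, recursively saturated pair which is at most countable. This changes the truth value of no first-order condition on either side. The empty assignments form a $\Lambda$-position. Lemmas \ref{lem:saturation} and \ref{lem:link} give a $\Lambda$-link from $\F$ to $\GG$, so $\GG\models\beta$.
\end{proof}

The three main cases are listed below, in the terminology of \cite{GT}. In each case, the $\Lambda$-links are exactly the graphs of the maps in the second column.
\begin{center}
\small
\begin{tabular}{|l|l|l|}
\hline
$\Lambda$ & maps of complex algebras & relation of $\GG$ to $\F$\\
\hline
$\Pos,\Neg,\Ex,\All$ & isomorphisms & same complex algebra\\
$\Pos,\Neg,\All$ & complete surjections $\F^+\to\GG^+$ & generated subframe\\
$\Pos,\Ex,\All$ & complete embeddings $\GG^+\to\F^+$ & p-morphic image\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:invariance}
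In a finite signature, let $\mathsf{K}$ be an elementary class of contexts, or the class of all finite contexts. A first-order condition is invariant on $\mathsf{K}$ if and only if it is equivalent on $\mathsf{K}$ to the lifting of a polarized sentence.
\end{theorem}

\begin{proof}
One direction is Proposition \ref{prop:sound}. For elementary $\mathsf{K}$, the other is Theorem \ref{thm:preservation} with all four labels. If $\beta$ is invariant on finite contexts, take $\alpha$ as in Proposition \ref{prop:reduced}. Then $\beta$ and $\alpha^\sharp$ are invariant on finite contexts and agree on the finite reduced ones, so they agree on all finite contexts.
\end{proof}

Even without modal operators, the theorem has a consequence for order theory.

\begin{corollary}
A first-order sentence about posets has the same truth value in every poset as in its MacNeille completion iff it is equivalent on posets to a polarized sentence in $\approx$ alone, where both sorts range over the poset and $a\approx x$ is read as $a\not\leq x$.
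\end{corollary}

\begin{proof}
The MacNeille completion of $P$ is the concept lattice of $(P,P,\leq)$. Contexts of this form are, up to isomorphism, those in which $p\mapsto\mathbf{p}$ is injective on each sort and has the same image on both sorts. This class is elementary, and $\leq$ is definable in it by $\sqsubseteq$. Now apply Theorem \ref{thm:invariance}.
\end{proof}

\section{Applications to modal logic}
\label{sec:modal}

We now identify the lifted conditions which can be expressed by sequents, and axiomatize their logics.

\subsection{Restricted positive sentences}

\begin{definition}
A \emph{restricted positive sentence} is a sentence $\forall a\forall x(a\approx x\to\psi)$, where $a$ and $x$ are universal variables and $\psi$ is a $\{\Pos\}$-formula.
\end{definition}

These sentences are closed under conjunction, up to equivalence. On Kripke frames they have the shape familiar from \cite{vB}: one unrestricted universal quantifier, followed by restricted quantifiers and positive atoms.

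\begin{lemma}\label{lem:HSP}
Let $\mathsf{K}$ be elementary, and let $\GG$ satisfy every restricted positive sentence true throughout $\mathsf{K}$. Expand $\GG$ by finitely many unary predicates. This expansion is elementarily equivalent to an expansion of a context $\GG_1$ such that $\GG_1^+$ is a complete homomorphic image of a complete subalgebra of a product of complex algebras of members of $\mathsf{K}$.
\end{lemma}

\begin{proof}
For each restricted positive $\gamma$ false in $\GG$, choose $\F_\gamma\in\mathsf{K}$ refuting $\gamma$. Let $\F$ be the coproduct of the $\F_\gamma$. Each $\F_\gamma^+$ is a complete homomorphic image of $\F^+$, so $\F$ refutes each such $\gamma$ by Theorem \ref{thm:preservation}.

Expand $\F$ by the equivalence relation of lying in the same summand. Let $(\F_1,\GG_1)$ be a recursively saturated, at most countable pair elementarily equivalent to the pair of expanded structures. First-order sentences express that each tuple in any $r_o$ lies in one equivalence class, and that each class satisfies the axioms of $\mathsf{K}$. So $\F_1$ is again a coproduct of members of $\mathsf{K}$. It also refutes each restricted positive sentence false in $\GG_1$.

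Let $J$ be the set of pairs $j=(a',x')$ with $a'\approx x'$ in $\GG_1$, and fix $j\in J$. If $\psi$ is a finite disjunction of $\{\Pos\}$-formulas in two universal variables, each false at $(a',x')$, then $\GG_1$ refutes $\forall a\forall x(a\approx x\to\psi)$, and hence so does $\F_1$. By recursive saturation, as in Lemma \ref{lem:saturation}, there are $a\approx x$ in $\F_1$ which form a $\{\Pos\}$-position with $a',x'$. Extend it to a $\{\Pos\}$-zigzag, and let $C_j$ be the set of pairs respecting this zigzag. By Lemma \ref{lem:link}, $C_j$ is a complete subalgebra which projects onto $\GG_1^+$. Since $a\zag a'$ and $x\zag x'$,
\begin{equation}\label{eq:separate}
\text{if }(c_1,d_1),(c_2,d_2)\in C_j,\ a'\Vdash d_1\text{ and } x'\Vdash d_2,\text{ then } c_1\not\leq c_2.
\end{equation}

Now let
\[D:=\{(f,d)\in(\F_1^+)^J\times\GG_1^+\mid (f(j),d)\in C_j\text{ for all } j\in J\}.\]
This is a complete subalgebra which projects onto $\GG_1^+$. By \eqref{eq:order} and \eqref{eq:separate}, if $(f_1,d_1),(f_2,d_2)\in D$ and $f_1\leq f_2$, then $d_1\leq d_2$. So $D$ is the graph of a complete homomorphism from a complete subalgebra of $(\F_1^+)^J$ onto $\GG_1^+$.
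\end{proof}

\subsection{Approximants}

We extract sequents from a restricted positive sentence by evaluating it on sets of modal formulas in place of points. Let $Q$ be a set of propositional variables. For $o$ of type $(s_0,\dots,s_n)$ and sets $U_1,\dots,U_n$ of modal formulas, the formal expression $o[\bar U]$ stands for
\[o(\smeet{s_1}U_1,\dots,\smeet{s_n}U_n).\]
Put
\[T_0:=Q,\qquad T_{k+1}:=T_k\cup\{o[\bar U]\mid o\text{ a connective},\ U_i\subseteq T_k\},\qquad T:=\bigcup_k T_k.\]
If $Q$ is finite, each $T_k$ is a finite set of finitary formulas.

The \emph{level} $\ell(\psi)$ of a $\{\Pos\}$-formula $\psi$ is one more than the nesting depth of its restricted quantifications. For a map $\sigma$ assigning subsets of $T$ to first-order variables, define $\sigma\models_Q\psi$ by the usual clauses for $\top,\bot,\wedge,\vee$ and by the following ones.
\begin{itemize}
\item $\sigma\models_Q r_o(v_0,\dots,v_n)$ iff there are no $t_i\in\sigma(v_i)\cap Q$, for $1\leq i\leq n$, such that $o[\{t_1\},\dots,\{t_n\}]\in\sigma(v_0)$.
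\item $\sigma\models_Q\exists\bar u(r_o(v,\bar u)\wedge\chi)$ iff $\sigma[\bar u\mapsto\bar U]\models_Q\chi$ for some subsets $\bar U$ of $T_{\ell(\chi)}$ with $o[\bar U]\notin\sigma(v)$.
\item $\sigma\models_Q\forall\bar v(r_o(u,\bar v)\to\chi)$ iff $\sigma[\bar v\mapsto\bar V]\models_Q\chi$ for all subsets $\bar V$ of $T_{\ell(\chi)}$ with $o[\bar V]\notin\sigma(u)$.
\end{itemize}
Two facts follow directly by induction. First, $\sigma\models_Q\psi$ depends only on the intersections of the assigned sets with $T_{\ell(\psi)}$. Second, it remains true when the sets assigned to universal variables shrink and those assigned to existential variables grow. We call the second fact \emph{monotonicity}.

\begin{definition}
The \emph{approximants over $Q$} of a restricted positive sentence $\forall a\forall x(a\approx x\to\psi)$ are the sequents
\[\bigwedge V\vdash\bigvee W\quad\text{with } V,W\subseteq T_{\ell(\psi)}\text{ and }(a\mapsto V,\ x\mapsto W)\not\models_Q\psi.\]
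The \emph{finitary approximants} are those over finite sets $Q$.
\end{definition}

For each finite $Q$ there are finitely many approximants, and they can be computed. For instance, the approximants of reflexivity are the sequents above for which $\Box t\in V$ and $t\in W$ for some $t\in Q$. These are weakenings of $\Box t\vdash t$.

\begin{lemma}\label{lem:approx}
A context satisfies a restricted positive sentence iff it validates its approximants over all sets $Q$.
\end{lemma}

\begin{proof}
Given a valuation of $Q$ on $\F$, let $\tp(p):=\{t\in T\mid p\Vdash t\}$. By \eqref{eq:meet} and \eqref{eq:op}, for every $k$:
\begin{enumerate}
\item[(i)] if $r_o(p,\bar q)$ and $U_i=\tp(q_i)\cap T_k$, then $o[\bar U]\notin\tp(p)$;
\item[(ii)] if $p$ has sort $s_0$, $U_i\subseteq T_k$ and $o[\bar U]\notin\tp(p)$, then $r_o(p,\bar q)$ for some $\bar q$ with $U_i\subseteq\tp(q_i)$.
\end{enumerate}

We claim that $\F\models\psi(\bar p)$ implies $\tp(\bar p)\models_Q\psi$, for every $\{\Pos\}$-formula $\psi$. For atoms this follows from \eqref{eq:op}. For an existential formula, apply (i) and the induction hypothesis to its witnesses. For a universal formula, given admissible sets $\bar V$, obtain $\bar q$ from (ii). The induction hypothesis applies to $\bar q$, and monotonicity lets us shrink $\tp(\bar q)$ to $\bar V$. The Boolean cases are immediate.

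Let $\F$ satisfy $\forall a\forall x(a\approx x\to\psi)$, and suppose that $\bigwedge V\vdash\bigvee W$ fails under some valuation. By \eqref{eq:order} there are $a\approx x$ with $V\subseteq\tp(a)$ and $W\subseteq\tp(x)$. The claim and monotonicity give $(V,W)\models_Q\psi$. So this sequent is not an approximant.

For the converse, let $Q$ have one variable for each concept of $\F$, with that concept as its value. Now $\tp(\bar p)\models_Q\psi$ also implies $\F\models\psi(\bar p)$. For atoms, if $R_o(p_0,\dots,p_n)$, then by \eqref{eq:compat} the variables for $\mathbf{p}_1,\dots,\mathbf{p}_n$ show that the atom fails under $\models_Q$. The existential case follows from (ii) and monotonicity, and the universal case from (i). So if $a\approx x$ and $\F\not\models\psi(a,x)$, then
\[\bigwedge(\tp(a)\cap T_{\ell(\psi)})\vdash\bigvee(\tp(x)\cap T_{\ell(\psi)})\]
is an approximant. It fails on $\F$ by \eqref{eq:order}.
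\end{proof}

\begin{lemma}\label{lem:canonical}
A modal algebra $\A$ validates the finitary approximants of a restricted positive sentence $\alpha$ iff $\A_+\models\alpha$.
\end{lemma}

The proof is a compactness argument, given in Appendix \ref{sec:proofs}.

\subsection{Definability and stability under lifting}

\begin{theorem}\label{thm:definability}
In a finite signature, the following are equivalent for every first-order condition $\beta$:
\begin{enumerate}
\item some class of infinitary sequents is valid on exactly the contexts satisfying $\beta$;
\item $\beta$ is preserved by coproducts, including the empty one, and passes from $\F$ to $\GG$ whenever $\GG^+$ completely embeds in, or is a complete homomorphic image of, $\F^+$;
\item $\beta$ is equivalent to the lifting of a restricted positive sentence.
\end{enumerate}
\end{theorem}

\begin{proof}
$1\Rightarrow2$. Products, complete subalgebras and complete homomorphic images preserve the validity of infinitary sequents.

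$2\Rightarrow3$. Let $\GG$ satisfy all restricted positive consequences of $\beta$. Apply Lemma \ref{lem:HSP} to the class of models of $\beta$, and let $\mathbb{B}$ be the complete subalgebra it provides. By item 2, $\beta$ holds in the coproduct, then in $\mathbb{B}_\bullet$, and then in $\GG_1$. So $\GG\models\beta$. By compactness, $\beta$ is equivalent to a finite conjunction of restricted positive sentences, and hence to a single one.

$3\Rightarrow1$ is Lemma \ref{lem:approx}.
\end{proof}

\begin{corollary}[Stability under lifting]\label{cor:stability}
Let $\Phi$ be a set of sequents in a finite signature whose validity on contexts is expressed by a first-order condition $\beta$. There is a restricted positive sentence $\alpha$, computable from $\beta$, such that for all Kripke frames $\X$ and all contexts $\F$,
\[\X\models\Phi\ \text{ iff }\ \X\models\alpha,\qquad\qquad\F\models\Phi\ \text{ iff }\ \F\models\alpha^\sharp.\]
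In particular, this holds for every Sahlqvist or inductive sequent.
\end{corollary}

\begin{proof}
Theorem \ref{thm:definability} gives the second equivalence, and taking $\F=\F_\X$ gives the first. To find $\alpha$, enumerate the first-order consequences of the compatibility axioms until one of the form $\beta\leftrightarrow\alpha^\sharp$ appears. Inductive sequents have computable first-order correspondents on contexts (cf.~\cite{ALBA} and \cite[Section 4]{RC}).
\end{proof}

For finitary sequents, we obtain a version of the Goldblatt--Thomason theorem of \cite{GT} in which lifting replaces the three closure conditions and the defining axioms are explicit.

\begin{corollary}\label{cor:GT}
A first-order condition $\beta$ is definable by a set of finitary sequents iff it is equivalent to the lifting of a restricted positive sentence $\alpha$, and $(\F^+)_+\models\beta$ implies $\F\models\beta$ for all $\F$. In that case, the finitary approximants of $\alpha$ define it.
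\end{corollary}

\begin{proof}
Necessity follows from Theorem \ref{thm:definability} and the embedding of $\F^+$ in its canonical extension. Conversely, the models of $\beta$ validate the finitary approximants by Lemma \ref{lem:approx}. If $\F$ validates them, then $(\F^+)_+\models\beta$ by Lemma \ref{lem:canonical}, so $\F\models\beta$.
\end{proof}

\begin{example}
Infinitary sequents are needed in Theorem \ref{thm:definability}. The restricted positive sentence
\begin{multline*}
\forall a\forall x\bigl(a\approx x\to\exists y(a\approx y\wedge\forall b(y\approx b\to{}\\
\exists e(x\approx e\wedge\forall z(e\approx z\to a\approx z\wedge b\approx z))))\bigr)
\end{multline*}
is true in all Kripke frames. Its lifting says that $\mathbf{a}\not\leq\mathbf{x}$ implies $\mathbf{a}\not\leq\bigvee\{\mathbf{b}\mid\mathbf{a}\wedge\mathbf{b}\leq\mathbf{x}\}$. This follows from the law $c\wedge\bigvee D\leq\bigvee_{d\in D}(c\wedge d)$, and any $a\approx x$ witnessing a failure of that law refutes it. So the lifting expresses this law, which Ern\'e \cite{Erne} showed to be first-order. No set of finitary lattice sequents defines it. Indeed, the law holds in the two-element lattice, which generates all distributive lattices, and fails in the lattice of closed subsets of $\mathbb{R}$.
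\end{example}

\subsection{Logics of elementary classes}

A logic can be determined by an elementary class without its axioms having first-order correspondents. Lifted conditions account for these logics as well.

\begin{theorem}\label{thm:logics}
Let the signature be finite.
\begin{enumerate}
\item For every set $\Gamma$ of restricted positive sentences, the finitary approximants of the members of $\Gamma$ axiomatize the logic of the contexts satisfying $\Gamma$. The filter-ideal context of every algebra for this logic satisfies $\Gamma$.
\item The logic of an elementary class $\mathsf{K}$ is also the logic of the contexts satisfying all restricted positive sentences true throughout $\mathsf{K}$.
\end{enumerate}
Hence a logic is the logic of an elementary class of contexts iff it is axiomatized by the finitary approximants of a set of restricted positive sentences.
\end{theorem}

\begin{proof}
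1. Soundness is part of Lemma \ref{lem:approx}, and the second claim is Lemma \ref{lem:canonical}. An underivable sequent fails in some modal algebra $\A$ validating the approximants. It then fails on $\A_+$, which satisfies $\Gamma$.

2. The second class contains $\mathsf{K}$. Conversely, let a finitary sequent fail on a member $\GG$ of the second class under some valuation. Add unary predicates for the extensions and intensions of its variables. It is a first-order statement that these predicates form concepts which refute the sequent. So the sequent fails on the context $\GG_1$ of Lemma \ref{lem:HSP}, and hence on some member of $\mathsf{K}$.
\end{proof}

In particular these logics are canonical, which recovers Goldblatt's theorem \cite{GoldUltra,GoldDef} in the present setting.

\section{Conclusions and further directions}
\label{sec:conclusions}

\paragraph{The reach of lifting.} Lifting was introduced in \cite{RC} to find the conceptual counterparts of a few conditions from Rough Set Theory. When applied to polarized sentences, it yields exactly the first-order conditions which are properties of the complex algebra. Every modally definable first-order condition arises in this way, from a restricted positive sentence. A classical property can have inequivalent liftings (cf.~Example \ref{ex:limits}), so choosing one remains a modelling decision.

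\paragraph{Finite axiomatizations.} The axiomatizations of Theorem \ref{thm:logics} are infinite, and we have no criterion for when finitely many approximants suffice. For example, the rough formal contexts of Kent considered in \cite[Sections 5.6 and 5.7]{RC} form an elementary class, so the theorem applies to their logic. It does not tell us whether that logic is finitely axiomatizable. Likewise, Corollary \ref{cor:GT} retains one semantic condition.

\paragraph{Finite and many-valued contexts.} Theorem \ref{thm:invariance} holds over finite contexts. The proofs of Theorems \ref{thm:preservation} and \ref{thm:definability} use compactness, and we make no claim about their finite versions. We have also not treated the many-valued contexts of \cite[Section 7.2]{RC}, for which one can ask which sentences have a truth degree depending only on the many-valued concept lattice.

\appendix
\section{Proofs}
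\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:canonical}}

If $\A_+\models\alpha$, then $(\A_+)^+$ validates the finitary approximants by Lemma \ref{lem:approx}, and so does its subalgebra $\A$. We prove the converse.

Points of $\A_+$ are filters and ideals, and a \emph{principal point} is a principal filter or ideal. If $N_i$ is the principal point of sort $s_i$ generated by $c_i$, then the monotonicity properties of $o$ give
\begin{equation}\label{eq:principal}
R_o(P,\bar N)\quad\text{iff}\quad o(\bar c)\in P.
\end{equation}
Regard a finite set $Q\subseteq\A$ as a set of propositional variables, each having itself as value. For a point $P$, let $\tp_Q(P)$ be the set of formulas in $T$ whose value lies in $P$. Two tuples of points \emph{agree on} $S\subseteq\A$ if corresponding points have the same intersection with $S$.

Let $\psi$ be a $\{\Pos\}$-formula and $\bar P$ an assignment in $\A_+$. Call a finite set $S\subseteq\A$ a \emph{certificate} for $(\psi,\bar P)$ if
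\[\tp_Q(\bar P')\not\models_Q\psi\quad\text{for all finite } Q\supseteq S\text{ and all }\bar P'\text{ agreeing with }\bar P\text{ on } S.\]
Finite supersets of certificates are certificates. We show by induction on $\psi$ that a certificate exists whenever $\A_+\not\models\psi(\bar P)$.

\paragraph{Boolean and atomic cases.} The case $\top$ does not arise, and $\varnothing$ is a certificate for $\bot$. For a conjunction, take a certificate for a false conjunct. For a disjunction, take the union of certificates for both disjuncts. If the atom $r_o(P_0,\dots,P_n)$ is false, choose $c_i\in P_i$ with $o(\bar c)\in P_0$. Then $\{c_1,\dots,c_n,o(\bar c)\}$ is a certificate.

\paragraph{Existential case.} Let $\psi$ be $\exists\bar u(r_o(v,\bar u)\wedge\chi)$, and let $P$ be the value of $v$. For each tuple $\bar N$ of points of the sorts of $\bar u$, choose a finite set $S_{\bar N}$ as follows. If $R_o(P,\bar N)$, let it be $\{c_1,\dots,c_n,o(\bar c)\}$, where $c_i\in N_i$ and $o(\bar c)\in P$. Otherwise $\chi$ is false at $(\bar P,\bar N)$, and we let $S_{\bar N}$ be a certificate for this.

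The filters and the ideals form closed subsets of the product space $2^{\A}$, so the tuples $\bar N$ form a compact space. The tuples agreeing with $\bar N$ on $S_{\bar N}$ form an open neighbourhood of $\bar N$. Choose finitely many such neighbourhoods covering the space, and let $S$ be the union of the corresponding sets $S_{\bar N}$.

To see that $S$ is a certificate, take $Q$ and $\bar P'$ as in the definition, and let $P'$ be the new value of $v$. Let $\bar U$ be subsets of $T_{\ell(\chi)}$ with $o[\bar U]\notin\tp_Q(P')$. Let $N_i'$ be the principal point of sort $s_i$ generated by the value of $\smeet{s_i}U_i$. Then $U_i\subseteq\tp_Q(N_i')$, and $r_o(P',\bar N')$ by \eqref{eq:principal}. The tuple $\bar N'$ agrees on $S_{\bar N}$ with one of the chosen tuples $\bar N$. If $R_o(P,\bar N)$ held, the same witnesses would give $R_o(P',\bar N')$, which is false. So $S_{\bar N}$ is a certificate for $\chi$, and $\chi$ fails under $\models_Q$ at $(\tp_Q(\bar P'),\tp_Q(\bar N'))$. By monotonicity it also fails at $(\tp_Q(\bar P'),\bar U)$. As $\bar U$ was arbitrary, $\tp_Q(\bar P')\not\models_Q\psi$.

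\paragraph{Universal case.} Let $\psi$ be $\forall\bar v(r_o(u,\bar v)\to\chi)$, and let $P$ be the value of $u$. Choose $\bar N$ with $r_o(P,\bar N)$ such that $\chi$ is false at $(\bar P,\bar N)$, and let $S_0$ be a certificate for this. Put $c_i:=\smeet{s_i}(N_i\cap S_0)$. Then $c_i\in N_i$, so $o(\bar c)\notin P$. The principal point $N_i'$ of sort $s_i$ generated by $c_i$ satisfies $N_i\cap S_0\subseteq N_i'\subseteq N_i$, so it agrees with $N_i$ on $S_0$. Let
\[S:=S_0\cup\{c_1,\dots,c_n,o(\bar c)\}.\]

Take $Q$ and $\bar P'$ as in the definition, and let $P'$ be the new value of $u$. Put $V_i:=\tp_Q(N_i')\cap T_{\ell(\chi)}$. The set $V_i$ contains the variable $c_i$, and all its members have values in $N_i'$. So $\smeet{s_i}V_i$ has value $c_i$, and $o[\bar V]$ has value $o(\bar c)\notin P'$. By the choice of $S_0$, the formula $\chi$ fails under $\models_Q$ at $(\tp_Q(\bar P'),\bar V)$. Hence $\tp_Q(\bar P')\not\models_Q\psi$. This completes the induction.

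\paragraph{Conclusion.} Suppose that $\A_+$ refutes $\alpha=\forall a\forall x(a\approx x\to\psi)$. Then $\psi$ is false at some filter $P$ and ideal $N$ which are disjoint. Let $Q$ be a certificate for this, and put $V:=\tp_Q(P)\cap T_{\ell(\psi)}$ and $W:=\tp_Q(N)\cap T_{\ell(\psi)}$. Then $\bigwedge V\vdash\bigvee W$ is a finitary approximant of $\alpha$. The value of its left side lies in $P$ and that of its right side in $N$. Since $P$ and $N$ are disjoint, the sequent fails in $\A$. \qed

\end{document}
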